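# Restarted GMRES augmented with a small fraction of an eigenspace

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Zítko proved that restarted GMRES with restart $m_0$, augmented with an invariant subspace $\mathcal Z$ of dimension $N$, converges if no non-zero vector orthogonal to $\mathcal Z$ causes stagnation. Assume this condition, and let the condition number of the matrix be at most $\kappa$. We show that, for every sufficiently large restart $m$, the space $\mathcal Z$ contains a subspace of dimension $O(N\sqrt{\log\log m/\log m})$ whose addition multiplies the residual norm by at most $e^{-\sqrt m}$ in every run. The implied constant and the threshold for $m$ depend only on $\kappa$ and $m_0$. With $\mathcal Z=\mathbb C^n$, the result applies to every matrix of condition number at most $\kappa$, however non-normal. For sufficiently large fixed $\kappa$, the exponent $1/2$ of $\log m$ is optimal, and the smaller space cannot in general be chosen invariant. These are existence results in exact arithmetic, and their constants are large.

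KEY WORDS: restarted GMRES; augmentation; stagnation; non-normal matrices; singular values

## 1. INTRODUCTION

We study the iterative solution of

$$Ax=b,\qquad A\in\mathbb C^{n\times n}\ \text{non-singular},\quad x,b\in\mathbb C^n. \tag{1}$$

Restarting GMRES after $m$ steps bounds its storage but may prevent convergence. Morgan [1] therefore added $k$ approximate eigenvectors to the Krylov subspace. Following Zítko [2], we write GMRES($m,k$) for the method with any $k$-dimensional added space. It stores $O(m+k)$ vectors.

The main result of Reference [2, Theorems 3.4 and 3.5] concerns an invariant subspace $\mathcal Z$ of dimension $N$ which is added in all runs with restart $m_0$. In each run after the first, the final residual $r_s$ and the initial residual $r_0$ satisfy

$$\frac{\|r_s\|^2}{\|r_0\|^2}\le q_3:=1-\sup_{\beta_j>0}\ \min_{w\perp\mathcal Z,\ \|w\|=1}\frac{\sum_{j=1}^{m_0}\beta_j|w^HA^jw|^2}{\sum_{j=1}^{m_0}\beta_j\|A^jw\|^2}. \tag{2}$$

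We have $q_3<1$ exactly when

$$w\perp\mathcal Z,\quad w^HA^jw=0\quad(j=1,\dots,m_0)\qquad\Longrightarrow\qquad w=0. \tag{3}$$

Further estimates of this kind appear in Reference [3], and nearly invariant subspaces are treated in References [2, 4]. Once the residual is orthogonal to $\mathcal Z$, the method is restarted GMRES for a compression of $A$ (see References [5, 6]). Hence (3) is also necessary for convergence from every initial guess, and the best constant in (2) is the squared worst-case GMRES value of that compression [7, 8]. For fixed $m_0$ and $\mathcal Z$, the one-run estimate is therefore understood.

Other work obtains explicit rates from structural assumptions. Spillane and Szyld [9] construct deflation spaces for matrices with a positive definite Hermitian part. Chen *et al.* [10] determine the complexity of GMRES for normal matrices whose spectrum omits a sector. For non-normal matrices, their upper bound involves the condition number of the eigenvector matrix.

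We ask how much of $\mathcal Z$ is needed if the restart may be lengthened, but not in dependence on $n$ or $N$. Let (3) hold, $\operatorname{cond}(A)\le\kappa$ and $0<\eta\le1/2$. Theorem 3.4 gives a subspace of $\mathcal Z$ of dimension at most $\eta N$ for which

$$\|r_s\|\le e^{-m/M}\|r_0\|\quad\text{whenever}\quad m\ge M:=\exp\big(C(\kappa,m_0)\,\eta^{-2}\log(1/\eta)\big).$$

The value of $q_3$ does not enter. For fixed $\kappa$ and $m_0$, convergence is thus attainable with $o(N)$ stored vectors instead of $N$. Theorem 3.6 shows that $\eta^{-2}$ cannot be replaced by a smaller power of $1/\eta$ when $\kappa$ exceeds an absolute constant. We know of no earlier result of this kind for general non-normal matrices.

Several ideas in the proofs are borrowed. The residual polynomial is built by Runge's shifting of poles. Lemma 3.1 is a Hermitian version of the index lemma of Agrachev and Sarychev (see Reference [11, Chapter 20]). Lemma 3.3 was suggested by the work of Haagerup and Schultz [12], who found the limiting distribution of the singular values of high powers of an operator in a II$_1$ factor. We need a quantitative estimate and prove it directly. The lower bound uses Gonchar's telescoping of rational approximants [13], together with the principle that thin positivity sets force rapid growth (compare Reference [14]).

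Section 2 describes one run of the method. The upper and lower bounds are proved in Section 3. Section 4 contains an example and concluding remarks.

Norms are Euclidean, arithmetic is exact, and $\operatorname{cond}(A)=\|A\|\|A^{-1}\|$. For a matrix $X$ we write $|X|^2=X^HX$, $\operatorname{Re}X=(X+X^H)/2$ and $X-z=X-zI$. The symbol $\preceq$ denotes the order of Hermitian matrices. The orthogonal projector onto $\mathcal Y$ is $P_{\mathcal Y}$, and $\Theta(\mathcal Y,\mathcal Y')=\|P_{\mathcal Y}-P_{\mathcal Y'}\|$. The set $\mathcal P_m^*$ consists of the polynomials of degree at most $m$ with $p(0)=1$. Finally, $S_\ell$ is the upper triangular nilpotent Jordan block of order $\ell$.

## 2. ONE RUN OF GMRES($m,k$)

Let $\dim\mathcal Y=k$, $s=m+k$ and $r_0=b-Ax_0$. One run minimizes the residual norm over $x_0+\operatorname{span}\{r_0,\dots,A^{m-1}r_0\}+\mathcal Y$. Therefore

$$\|r_s\|=\min_{p\in\mathcal P_m^*}\|(I-P_{A\mathcal Y})p(A)r_0\|. \tag{4}$$

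We do not need the search space to have full dimension.

Suppose that $p\in\mathcal P_m^*$ and $p(A)=G+L$, where the range of $L$ lies in $A\mathcal Y$. If the added space contains a subspace $\mathcal Y'$ with $\Theta(A\mathcal Y,A\mathcal Y')\le\varepsilon$, then (4) gives

$$\|r_s\|\le(\|G\|+\varepsilon\|p(A)\|)\,\|r_0\|. \tag{5}$$

Our task is to find such a splitting with $\|G\|$ and $\operatorname{rank}L$ both small.

Scaling $A$ changes neither (3) nor (4). Let $\|A\|=1$ and $\operatorname{cond}(A)\le\kappa$, and let $\mathcal Z$ be invariant. With respect to $\mathcal Z\oplus\mathcal Z^\perp$,

$$A=\begin{pmatrix}T&E\\0&B\end{pmatrix},\qquad\|T\|,\|B\|\le1,\qquad\|T^{-1}\|,\|B^{-1}\|\le\kappa. \tag{6}$$

Condition (3) says that the equations $w^HB^jw=0$, $j=1,\dots,m_0$, have only the trivial solution.

## 3. ANALYSIS OF CONVERGENCE

The first two lemmas turn condition (3) into a bound for the resolvent of $B$.

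**Lemma 3.1**
Let $M_1,\dots,M_d$ be square matrices such that $a(w):=(w^HM_1w,\dots,w^HM_dw)^T\ne0$ for all $w\ne0$. Then there is a non-zero $c\in\mathbb C^d$ for which $\operatorname{Re}\sum_jc_jM_j$ has at most $d-1$ non-positive eigenvalues.

*Proof*
Let $w$ minimize $\|a(w)\|$ on the unit sphere. Put $a=a(w)$ and $H=\operatorname{Re}\sum_j\bar a_jM_j$. For real $\tau$,

$$a(w+\tau v)=a+\tau a'(v)+\tau^2a(v),$$

where $a'$ is real-linear. The vectors $v$ with $a'(v)\in\mathbb Ra$ form a real subspace of real codimension at most $2d-1$. If $a'(v)=\beta a$ with $\beta$ real, then as $\tau\to0$,

$$\|a\|\,\|w+\tau v\|^2\le\|a(w+\tau v)\|=(1+\tau\beta)\|a\|+\tau^2\frac{v^HHv}{\|a\|}+O(\tau^4).$$

Adding the inequalities for $\tau$ and $-\tau$ yields $v^HHv\ge\|a\|^2\|v\|^2$. The non-positive spectral subspace of $H$ thus has real dimension at most $2d-1$, and hence complex dimension at most $d-1$. □

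**Lemma 3.2**
There is a number $\Lambda=\Lambda(\kappa,m_0)\ge\max(3,\kappa)$ with the following property. Let $\|B\|\le1$ and $\|B^{-1}\|\le\kappa$, and let the equations $w^HB^jw=0$, $j=1,\dots,m_0$, have only the trivial solution. Then the disc $|z|\le3$ contains a polygonal path $\Gamma$ of length at most $\Lambda$, from $0$ to the boundary, on which $\|(B-z)^{-1}\|\le\Lambda$.

*Proof*
Otherwise there are such matrices $B_i$, of arbitrary orders, for which the assertion fails with $\Lambda=i$. Lemma 3.1, with the sign reversed, gives polynomials $g_i(z)=\sum_{j=1}^{m_0}c_{ij}z^j$ with $\sum_j|c_{ij}|=1$ and

$$g_i(B_i)=F_i+U_iU_i^H,\qquad\operatorname{Re}F_i\preceq0,\qquad\|U_i\|\le1,$$

where $U_i$ has $m_0$ columns. For $\operatorname{Re}\zeta>0$ we have $\|(\zeta-F_i)^{-1}\|\le1/\operatorname{Re}\zeta$. Hence the $m_0\times m_0$ matrix functions

$$W_i(\zeta)=I-U_i^H(\zeta-F_i)^{-1}U_i$$

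form a normal family in the right half-plane. Along a subsequence, $g_i\to g$ and $W_i\to W$ locally uniformly. The polynomial $g$ is non-constant and $g(0)=0$. Also $\det W\not\equiv0$, since $\|W(2)-I\|\le1/2$.

The open set $\{\operatorname{Re}g>0\}$ has points arbitrarily close to $0$. Its components are unbounded by the maximum principle, and the zeros of $\det W(g(z))$ are isolated in it. It therefore contains a polygonal path in $|z|\le3$ which avoids these zeros and joins a point $z_*$, $|z_*|<1/(2\kappa)$, to the circle $|z|=3$.

By the Woodbury formula, $(g_i(z)-g_i(B_i))^{-1}$ is bounded on this path, uniformly for large $i$. We have $g_i(z)-g_i(B_i)=(z-B_i)D_i(z)$, where $D_i(z)$ is a uniformly bounded polynomial in $z$ and $B_i$. So $(B_i-z)^{-1}$ is uniformly bounded on the path as well. On the segment $[0,z_*]$ its norm is at most $2\kappa$. This is a contradiction for large $i$. □

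No such path need exist for the block $T$. The next lemma is the substitute. On average over $z$ and over the exponent, few singular values of a power of $T-z$ are very small.

**Lemma 3.3**
Let $T\in\mathbb C^{N\times N}$, $\|T\|\le1$, $0<h\le1/4$ and $q=\lceil h^{-3}\rceil$. Let $\nu_J(z)$ be the number of singular values of $(T-z)^J$ not exceeding $h^J$. For all positive integers $J$ and $R$,

$$\sum_{t=1}^R\int_{|z|\le4}\nu_{q^tJ}(z)\,\mathrm d^2z\le C_0N(1+Rh^2), \tag{7}$$

where $C_0$ is an absolute constant.

*Proof*
All implied constants in this proof are absolute. Define

$$u_J(z,\rho)=\frac1{2J}\log\det\big(|(T-z)^J|^2+\rho^{2J}I\big).$$

Doubling $\rho$ from $h$ to $2h$ increases the contribution of every singular value. A singular value counted by $\nu_J$ gains at least $\frac1{2J}\log\frac{1+4^J}2\ge\frac13$. Hence

$$\tfrac13\nu_J(z)\le u_J(z,2h)-u_J(z,h). \tag{8}$$

Let $\omega=e^{2\pi\mathrm i/q}$, $|z|\le5$ and $z_l=z+2h\omega^l$. We claim that

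$$u_{qJ}(z,2h)\le\frac1q\sum_{l=1}^qu_J(z_l,h)+O(Nh^2). \tag{9}$$

By continuity, we may assume that no $z_l$ is an eigenvalue of $T$. Put

$$W=\frac{T-z}{2h},\qquad Q=\prod_l(T-z_l)^J,\qquad f_0(w)=(w^q-1)^{-J},\qquad f_1(w)=w^{qJ}f_0(w).$$

Since $Q=(2h)^{qJ}(W^q-I)^J$,

$$|(T-z)^{qJ}|^2+(2h)^{2qJ}I=Q^H\big(|f_0(W)|^2+|f_1(W)|^2\big)Q. \tag{10}$$

The circle $|w-\omega^l|=1/q$ encloses only one root of $w^q-1$. On it, $|w^q|\le e$ and $|w^q-1|\ge3-e$. By Cauchy's estimates, each $f\in\{f_0,f_1\}$ has an expansion

$$f(w)=f(\infty)+\sum_{l=1}^q\sum_{j=1}^Jc_{lj}(w-\omega^l)^{-j},\qquad|f(\infty)|\le1,\quad|c_{lj}|\le10^J.$$

Let $X_l=h^J(T-z_l)^{-J}$. Then $(W-\omega^l)^{-j}=(2h)^jh^{-J}(T-z_l)^{J-j}X_l$, and $\|T-z_l\|\le7$. Thus

$$\|f(W)x\|\le(140/h)^J\Big(\|x\|+\sum_l\|X_lx\|\Big),$$

and consequently

$$|f_0(W)|^2+|f_1(W)|^2\preceq2(q+1)(140/h)^{2J}\Big(I+\sum_l|X_l|^2\Big).$$

Take determinants in (10) and use $\det(I+\sum_l|X_l|^2)\le\prod_l\det(I+|X_l|^2)$. This gives (9) with the error term

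$$\frac Nq\Big(\frac12\log(2q+2)+\log\frac{140}h\Big)=O(Nh^2).$$

Fix a smooth function $0\le\varphi\le1$ which equals $1$ for $|z|\le4$ and vanishes for $|z|\ge5$. Put $E_J=\int\varphi(z)u_J(z,h)\,\mathrm d^2z$. For $|z|\le6$ we have

$$\log|\det(T-z)|\le u_J(z,h)\le N\log8,$$

so $|E_J|=O(N)$. Since $\sum_l\omega^l=0$, the function

$$\frac1q\sum_l\varphi(z-2h\omega^l)-\varphi(z)$$

is $O(h^2)$. It is supported in $3\le|z|\le6$, where $0\le u_J(z,h)\le N\log8$. Integrating (8), with $qJ$ in place of $J$, and (9) against $\varphi$, we obtain

$$\frac13\int\varphi\,\nu_{qJ}\,\mathrm d^2z\le E_J-E_{qJ}+O(Nh^2).$$

Apply this to $J,qJ,\dots,q^{R-1}J$ and add the inequalities. □

We can now prove the main result.

**Theorem 3.4**
For every $\kappa\ge1$ and every positive integer $m_0$ there is a constant $C=C(\kappa,m_0)$ with the following property. Let $\operatorname{cond}(A)\le\kappa$, and let $\mathcal Z$ be an invariant subspace of dimension $N$, $0\le N\le n$, satisfying (3). Let

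$$0<\eta\le\tfrac12,\qquad M=\exp\big(C\eta^{-2}\log(1/\eta)\big),\qquad m\ge M.$$

Then there is a subspace $\mathcal Y\subset\mathcal Z$ with $\dim\mathcal Y\le\eta N$ such that, for every $r_0$, a run with restart $m$ whose added space contains $\mathcal Y$ satisfies

$$\|r_s\|\le e^{-m/M}\|r_0\|. \tag{11}$$

If a space $\mathcal Y'$ with $\Theta(A\mathcal Y,A\mathcal Y')\le\varepsilon$ is added instead, then

$$\|r_s\|\le(e^{-m/M}+2^m\varepsilon)\|r_0\|. \tag{12}$$

*Proof*
We use the form (6), and take $\Lambda$ and $\Gamma$ from Lemma 3.2. If $N=n$, the block $B$ is absent and we take $\Gamma=[0,3]$. If $N=0$, all the counts $\nu_J$ are zero. The constants $C_1,C_2,\dots$ depend only on $\Lambda$.

Put $\gamma=1/(260\Lambda)$, $q=\lceil h^{-3}\rceil$ and $R=\lceil h^{-2}\rceil$. Here $h\le1/(4\Lambda)$ is so small that

$$\big(3822\Lambda/(\gamma h^2)\big)^{1/q}\le2. \tag{13}$$

The value of $h$ and a positive integer $J$ will be fixed at the end.

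*Step 1: choice of the poles.* For $|\xi|\le1/(2\Lambda)$, go from $0$ to $\xi$ along a segment and then follow $\Gamma+\xi$. On this route choose points $z_0=0,z_1,\dots,z_K$ with

$$|z_{i+1}-z_i|\le\gamma h,\qquad K\le C_1/h,\qquad|z_i|\le4,\qquad|z_K|\ge5/2.$$

We use a fixed number of points on the segment, followed by the translates by $\xi$ of fixed points of $\Gamma$. Every $z_i$ is within $1/(2\Lambda)$ of $\Gamma$, so $\|(B-z_i)^{-1}\|\le2\Lambda$.

For $t\in\{1,\dots,R\}$, put $J_i=q^{t+i}J$ and $k_i=\nu_{J_i}(z_i)$. At the points of the segment, the singular values of $T-z_i$ are at least $1/(2\Lambda)>h$, so $k_i=0$. At each remaining point, (7) shows that the mean of $k_i$ over $\xi$ and $t$ is at most

$$\frac{4\Lambda^2}{\pi R}\,C_0N(1+Rh^2)\le C_2Nh^2.$$

We can therefore fix $\xi$ and $t$ so that no $z_i$ is an eigenvalue of $T$ and

$$\sum_{i=0}^Kk_i\le C_3Nh. \tag{14}$$

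The upper right block $\tilde E_i$ of $(A-z_i)^{J_i}$ has norm at most $5^{J_i}$, and

$$(A-z_i)^{-J_i}=\begin{pmatrix}(T-z_i)^{-J_i}&0\\0&I\end{pmatrix}\begin{pmatrix}I&-\tilde E_i(B-z_i)^{-J_i}\\0&(B-z_i)^{-J_i}\end{pmatrix}.$$

The second factor has norm at most $(13\Lambda)^{J_i}$. Splitting off the $k_i$ largest singular values of $(T-z_i)^{-J_i}$, we obtain

$$(A-z_i)^{-J_i}=G_i+L_i,\qquad\|G_i\|\le(13\Lambda/h)^{J_i},\qquad\operatorname{rank}L_i\le k_i. \tag{15}$$

Moreover, $G_i\mathcal Z\subset\mathcal Z$, and the range of $L_i$ lies in $\mathcal Z$.

*Step 2: shifting the pole.* We construct rational functions $f_i(z)=\pi_i(z)/(z-z_i)^{J_i}$, starting from $\pi_0(z)=z^{J_0-1}$. Thus $f_0(z)=1/z$. Expand $(z-z_{i+1})^{J_{i+1}}$ in powers of $z-z_i$:

$$(z-z_{i+1})^{J_{i+1}}=(z-z_i)^{J_i}U_i(z)+V_i(z),\qquad\deg V_i<J_i.$$

Define $\pi_{i+1}=\pi_iU_i$. Then

$$f_i(z)-f_{i+1}(z)=\frac{\pi_i(z)V_i(z)}{(z-z_i)^{J_i}(z-z_{i+1})^{J_{i+1}}}. \tag{16}$$

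For $|z|\le2$ we have $|z-z_i|\le6$, so the binomial formula gives

$$|U_i|\le7^{J_{i+1}},\qquad|V_i|\le2^{J_{i+1}}6^{J_i}(\gamma h)^{J_{i+1}-J_i},\qquad|\pi_i|\le7^{J_0+\dots+J_i}\le49^{J_i}.$$

By von Neumann's inequality, the same bounds hold for the norms of these polynomials at $A$.

Now substitute (15) into (16). The matrix $f_i(A)-f_{i+1}(A)$ is the sum of $G_iG_{i+1}\pi_i(A)V_i(A)$ and a matrix of rank at most $k_i+k_{i+1}$ with range in $\mathcal Z$. By (13) and $J_{i+1}=qJ_i$,

$$\|G_iG_{i+1}\pi_i(A)V_i(A)\|\le(26\Lambda\gamma)^{J_{i+1}}\Big(\frac{3822\Lambda}{\gamma h^2}\Big)^{J_i}\le5^{-J_{i+1}}. \tag{17}$$

*Step 3: the residual polynomial.* The function $f_K$ is holomorphic on $|z|\le2$, where $|f_K|\le98^{J_K}\le2^{7J_K}$. Its Taylor polynomial $\tilde f$ of degree $10J_K-1$ at the origin therefore satisfies

$$\|f_K(A)-\tilde f(A)\|\le2\cdot8^{-J_K},\qquad\|\tilde f(A)\|\le2^{7J_K+1}.$$

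Let $p(z)=1-z\tilde f(z)$. Then

$$p(A)=A\sum_{i=0}^{K-1}\big(f_i(A)-f_{i+1}(A)\big)+A\big(f_K(A)-\tilde f(A)\big).$$

By (14) and (17), $p(A)=G+L$, where the range of $L$ lies in $\mathcal Z$ and

$$\|G\|\le4\cdot5^{-J_1}\le e^{-2J},\qquad\operatorname{rank}L\le2C_3Nh.$$

Choose $h=\eta/C_4$, with $C_4$ so large that the restrictions on $h$ hold and $2C_3h\le\eta$. Then $10q^{R+K}\le M$ for a suitable $C$. Take $J=\lfloor m/M\rfloor\ge m/(2M)$. It follows that

$$\deg p\le10J_K\le m,\qquad\|G\|\le e^{-m/M},\qquad\|p(A)\|\le2^m.$$

Finally, put $\mathcal Y=A^{-1}\operatorname{range}(L)\subset\mathcal Z$. Both (11) and (12) follow from (5). □

**Corollary 3.5**
Let $A$ and $\mathcal Z$ be as in Theorem 3.4. There are $C'$ and $m_1$, depending only on $\kappa$ and $m_0$, such that for every $m\ge m_1$ some $\mathcal Y\subset\mathcal Z$ of dimension

$$k\le C'N\sqrt{\frac{\log\log m}{\log m}}$$

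has the following property. If $\mathcal Y$ is added in all runs, then for every initial guess the residual $\hat r$ after $i$ runs satisfies

$$\|\hat r\|\le e^{-i\sqrt m}\|r_0\|.$$

For an arbitrary matrix with $\operatorname{cond}(A)\le\kappa$, this holds with $N=n$ and no further hypothesis.

*Proof*
Take $\eta=C'\sqrt{\log\log m/\log m}$ with $C'^2\ge\max(C,1)$. For large $m$ we have $\eta\le1/2$ and $M\le\sqrt m$. The space $\mathcal Z=\mathbb C^n$ satisfies (3) with $m_0=1$. □

*Remark 3.1*
For fixed $\kappa$ and $m_0$ and large $N$, the choice $m=\lceil\sqrt N\rceil$ gives $m+k=O(N\sqrt{\log\log N/\log N})$. Estimate (2) requires all $N$ vectors. Note also that (11) applies when the whole of $\mathcal Z$ is added. It then tends to zero exponentially with $m$, whereas the right-hand side of (2) need not tend to zero as the restart grows.

*Remark 3.2*
If $T$ is normal, then $\int\nu_J\,\mathrm d^2z\le\pi Nh^2$ for every $J$. The proof then works with $R=1$ and gives $M=\exp(C\eta^{-1}\log(1/\eta))$.

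In general the factor $\eta^{-2}$ is unavoidable. We now show that the dimension in Corollary 3.5 is optimal up to a factor $(\log\log m)^{3/2}$.

**Theorem 3.6**
There are absolute constants $c>0$ and $\kappa_0$ with the following property. For every sufficiently large $m$ there are matrices $A$ of arbitrarily large order $n$, with $\operatorname{cond}(A)\le\kappa_0$, such that for every subspace $\mathcal Y$ with

$$\dim\mathcal Y\le\frac{cn}{\sqrt{\log m}\,\log\log m}$$

some non-zero $r_0\perp A\mathcal Y$ gives $\|r_s\|\ge\frac12\|r_0\|$.

*Proof*
Put

$$R=\lceil\log_2m\rceil,\qquad d=\lceil5\log_2R\rceil,\qquad D=\lceil C_*d\sqrt R\rceil,\qquad\theta=\frac1{40D},$$

where the absolute constant $C_*$ is chosen in Step 3. For large $m$ we have $220\le D\le R$. Let $\rho_i=(1+i/D)/16$, and let $n$ be a large multiple of $4^{R+1}RD$.

Define $X=X_1\oplus X_2$ as follows.

- $X_1$ is diagonal. Its entries are $n/(2D)$ equally spaced points on each circle $|z|=\rho_i$, $i=1,\dots,D$.
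- $X_2$ is a direct sum of the blocks $S_{2^j}$, $j=1,\dots,2R$. The blocks of each order occupy $n/(4R)$ dimensions in total.

Set $A=(I+X/2)^{101}$, so that $\operatorname{cond}(A)\le\kappa_0:=3^{101}$. It suffices to derive a contradiction from the assumption that $k=\dim\mathcal Y\le\theta n/3$ and $\|r_s\|<\frac12\|r_0\|$ for all non-zero $r_0\in\mathcal L:=(A\mathcal Y)^\perp$.

*Step 1: reduction to one polynomial.* On $\mathcal L\oplus\mathcal L$ consider the $m+1$ forms

$$2\operatorname{Re}u^Hw-\tfrac12(\|u\|^2+\|w\|^2),\qquad u^HA^jw\quad(j=1,\dots,m).$$

A non-trivial common zero would have $u,w\ne0$ and $|u^Hw|\ge\frac12\|u\|\|w\|$. By (4), the choice $r_0=w$ would then give $\|r_s\|\ge|u^Hw|/\|u\|\ge\frac12\|w\|$. So no such zero exists.

By Lemma 3.1, the real part of some combination of these forms is positive definite on a subspace of codimension at most $m$. As $\dim\mathcal L>m$, that subspace contains a non-zero vector $(u,0)$. Hence the coefficient of the first form has negative real part. After normalization we obtain $p\in\mathcal P_m^*$ such that

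$$\tfrac12(\|u\|^2+\|w\|^2)-2\operatorname{Re}u^Hp(A)w$$

is positive definite on a subspace of $\mathbb C^{2n}$ of codimension at most $2k+m\le\theta n$. The eigenvalues of this form are $\frac12\pm\sigma$, where $\sigma$ runs through the singular values of $p(A)$. Thus, for

$$F(z)=2p\big((1+z/2)^{101}\big),$$

at most $\theta n$ singular values of $F(X)$ exceed $1$.

*Step 2: growth of $F$.* Let $\mu(\rho)=\log\max_{|z|=\rho}|F(z)|$. The image of the disc $|z|\le1/16$ under $(1+z/2)^{101}$ contains the unit circle. Hence $\mu(1/16)\ge\log2$.

On at least $D/2$ of the circles $|z|=\rho_i$, the proportion of entries of $X_1$ with $|F|>1$ is at most $4\theta$. On each circle, the set $\{|F|>1\}$ consists of at most $101m$ arcs. So, for large $n$, it has relative length at most $5\theta$ on these $D/2$ circles. The Poisson kernel of $|z|=\rho_i$ at points of modulus $\rho_{i-1}$ is at most $4D$. Therefore

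$$\mu(\rho_{i-1})\le20D\theta\,\mu(\rho_i)=\tfrac12\mu(\rho_i)\quad\text{for at least }D/2\text{ indices }i. \tag{18}$$

Since $\deg F\le101m$, we have $\mu(1/8)\le\mu(1/16)+101m\log2$. Together with (18), this gives $\mu(1/8)\le202m\log2$. The non-decreasing function $\log_2\mu$ therefore maps $[1/16,1/8]$ into $[-1,R+8]$.

Put $\tau=1/(32DR)$, and divide each $[\rho_{i-1},\rho_i]$ into $2R$ intervals of length $\tau$. One of them, say $[a_i,a_i+\tau]$, satisfies

$$\mu(a_i+\tau)\le2\mu(a_i). \tag{19}$$

Let $t_i=\lfloor\log_2\mu(a_i)\rfloor$. If $1<i<D$ satisfies (18), then $t_{i+1}>t_{i-1}$. Hence the $t_i$ take at least $D/4$ distinct values, and at least $D/5$ of these values are $10$ or larger.

*Step 3: counting singular values.* Let $\ell_j=2^j$, and let $\delta_j\ell_j$ be the number of singular values of $F(S_{\ell_j})$ exceeding $1$. By Step 1,

$$\sum_{j=1}^{2R}\delta_j\le4R\theta=\frac R{10D}.$$

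In Step 4 we show that, with an absolute constant $c_1>0$,

$$\sum_{j=t_i-1}^{t_i+d}\delta_j\ge\frac{c_1}d\qquad\text{whenever }t_i\ge10. \tag{20}$$

Summing over the distinct values of $t_i$ then gives

$$\frac D5\cdot\frac{c_1}d\le(d+2)\frac R{10D}.$$

So $D^2\le d^2R/c_1$, which is false if $C_*^2>1/c_1$.

*Step 4: proof of (20).* Write $a=a_i$, $t=t_i$, $\mu_0=\mu(a)\ge2^{10}$ and $a'=a+\tau$. Below, $j$ runs from $t-1$ to $t+d$. Suppose that $\sum_j\delta_j<c_1/d$, where $c_1<1$ is small.

The matrix $F(S_\ell)$ is unitarily similar to multiplication by $F$ modulo $z^\ell$, with the Euclidean norm of the coefficients. For $\ell=\ell_j$, it is contractive on a subspace of codimension $\delta_j\ell_j$. This subspace contains a non-zero polynomial of degree at most $\delta_j\ell_j$. Hence there are polynomials $Q_j,H_j$ with

$$\deg Q_j\le\delta_j\ell_j,\qquad\|Q_j\|=1,\qquad\|H_j\|\le1,\qquad Q_jF-H_j=O(z^{\ell_j}).$$

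On $|z|\le1/2$, both $|Q_j|$ and $|H_j|$ are at most $2/\sqrt3$. The polynomial $H_{j+1}Q_j-H_jQ_{j+1}$ vanishes to order $\ell_j$ at the origin. By Schwarz's lemma, its modulus is at most $3\cdot4^{-\ell_j}$ on $|z|\le1/8$.

On the latter disc define

$$\Phi(z)=\sum_j\frac4{\ell_j}\log\frac2{|Q_j(z)|}.$$

All terms are non-negative. Where $\Phi\le1$, we have $|Q_j|\ge2e^{-\ell_j/4}$, and so

$$|H_{j+1}/Q_{j+1}-H_j/Q_j|\le e^{-\ell_j/2}.$$

Since $\ell_{t-1}\le\mu_0/2$, telescoping shows that $f:=H_{t+d}/Q_{t+d}$ satisfies

$$|f|\le e^{\mu_0/8}+1\qquad\text{where }\Phi\le1. \tag{21}$$

Call a circle $|z|=\rho$ *good* if $\Phi\le1/50$ on it. We claim that every interval of radii in $[0,1/8]$ of length at least $\tau/200$ contains the radius of a good circle. Indeed, $\max_{|z|=1}|Q_j|\ge1$, so for $|z|=\rho$,

$$|Q_j(z)|\ge\prod_{Q_j(\zeta)=0}\frac{\big|\rho-|\zeta|\big|}{1+|\zeta|}.$$

On such an interval, the mean of minus the logarithm of each factor is $O(\log(1/\tau))=O(d)$, with absolute constants. Thus the mean of $\max_{|z|=\rho}\Phi$ is at most

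$$4\log2\sum_{j\ge9}2^{-j}+O\Big(d\sum_j\delta_j\Big)\le0.011+O(c_1).$$

This is below $1/50$ for a sufficiently small absolute $c_1$, which proves the claim.

Put $v=\log|F-f|-3\mu_0$ and $\ell=\ell_{t+d}\ge2^{d-1}\mu_0$. By (19) and (21), $v\le0$ wherever $|z|\le a'$ and $\Phi\le1$. The polynomial $Q_{t+d}F-H_{t+d}$ is bounded by $e^{3\mu_0}$ on $|z|\le a'$ and vanishes to order $\ell$. On a good circle with radius in $[a'/4,a'/2]$, Schwarz's lemma therefore gives

$$v\le-\ell\log2+\ell/4\le-\ell/3.$$

We carry this estimate outwards. Let $\lambda(z)=\log(a'/|z|)$. Suppose that $v\le-\beta<0$ on a good circle $\lambda=\lambda_0$, where $\tau<\lambda_0\le\log4$. The function

$$v+\beta(\lambda/\lambda_0-\Phi)$$

is subharmonic on the open set $\{0<\lambda<\lambda_0,\ \Phi<1\}$ and non-positive on its boundary. Hence it is non-positive throughout that set. The radii with $\lambda\in[\lambda_0/3,\lambda_0/2]$ fill an interval of length at least $\tau/200$. This interval provides a good circle, on which

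$$v\le-\beta\big(\tfrac13-\tfrac1{50}\big)\le-\beta/4.$$

After at most $\log_2(4/\tau)$ such steps we reach a good circle with $\lambda\le\tau$, and hence with radius at least $a$. On it,

$$v\le-\ell\tau^2/48\le-3\mu_0$$

for large $m$, because $\ell\ge R^5\mu_0/2$ and $\tau\ge1/(32R^2)$. So $|F-f|\le1$ on this circle, and (21) yields $e^{\mu_0}\le e^{\mu_0/8}+2$. This is impossible, and (20) follows. □

## 4. AN EXAMPLE AND CONCLUDING REMARKS

The space $\mathcal Y$ in Theorem 3.4 lies in an invariant subspace, but it need not be invariant itself. The following example shows that this freedom is essential.

*Example 1*
Let $A=\exp(4S_n)$, so that $\operatorname{cond}(A)\le e^8$. We show that GMRES($m,k$) with a fixed invariant added space can converge for every initial guess only if

$$k+20m>n. \tag{22}$$

Since $S_n$ is a polynomial in $A$, the invariant subspace of dimension $k$ is spanned by the first $k$ coordinate vectors. The compression of $A$ to its orthogonal complement is $B=\exp(4S_\ell)$, where $\ell=n-k$. Suppose that $\ell\ge1$ and that the equations $w^HB^jw=0$, $j=1,\dots,m$, have only the trivial solution.

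The numbers $w^HS_\ell^jw$ are Fourier coefficients of $|\sum_lw_le^{-\mathrm ilt}|^2$. By the Fejér–Riesz theorem, the vectors $(w^HB^jw)_{j=1}^m$ with $\|w\|=1$ form a convex set, as observed for triangular Toeplitz matrices in Reference [7]. Separating this set from the origin gives $g(z)=\sum_{j=1}^mc_jz^j$ with $\sum_j|c_j|=1$ and $\operatorname{Re}g(B)\succeq0$.

Take $z=\mathrm it/4$ with $|t|\le\pi$, and let $w=(1,z,\dots,z^{\ell-1})^T$. Then $\|(S_\ell-z)w\|\le(\pi/4)^\ell\|w\|$. Also

$$B^j-e^{\mathrm ijt}I=\int_0^{4j}e^{xS_\ell}e^{(4j-x)z}\,\mathrm dx\;(S_\ell-z),$$

and the integral has norm at most $e^{4j}$. Hence $\operatorname{Re}g(e^{\mathrm it})\ge-\delta$ for all $t$, where $\delta=e^{4m}(\pi/4)^\ell$.

The non-negative trigonometric polynomial $\delta+\operatorname{Re}g(e^{\mathrm it})$ has mean $\delta$, so $|c_j|\le2\delta$. Thus $1\le2me^{4m}(\pi/4)^\ell$, which forces $\ell<20m$. This proves (22).

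For these matrices, augmentation with any invariant subspace requires $m+k>n/20$. Corollary 3.5 attains convergence with $m+k=O(n\sqrt{\log\log n/\log n})$.

Three limitations should be noted. First, the theorem concerns long restarts and does not lower the best one-run constant for the original pair $(m_0,\mathcal Z)$. Secondly, $M$ is far too large for practical use, and its dependence on $\kappa$ and $m_0$ comes in part from a compactness argument. Thirdly, we give no inexpensive procedure for computing $\mathcal Y$, and we do not claim that harmonic Ritz vectors approximate it. Finding such a procedure remains open, as does closing the gap of $(\log\log m)^{3/2}$ between Corollary 3.5 and Theorem 3.6.
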